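\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\newcommand{\IR}{\mathbb R}
\newcommand{\Il}{{\bf 1}}
\newtheorem{theorem}{Theorem}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\let\epsilon=\varepsilon
\let\hat=\widehat

\title{Stein's Paradox for Laws with Infinite Variance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Stein's paradox is studied for noise with a finite mean, and is characterized by an integral test for all laws attracted to a stable law of index $\alpha>1$ and for all infinitely divisible laws with one-sided jumps. For stable noise the critical dimension is $2(\alpha-1)$, so the paradox occurs on the line when $\alpha<3/2$.
\end{abstract}

{\small\noindent{\it AMS subject classifications.} Primary 62C15, 62J07; Secondary 60E07, 60G51.

\noindent{\it Key words.} Stein effect, Admissibility, Stable laws, Subordinators.}

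\bigskip

We first recall two results of Stein. Let $X=\theta+Z$, where $Z$ is a standard normal vector in $\IR^d$. For sufficiently regular $g:\IR^d\to\IR^d$,
\begin{equation}\label{stein}
E\big(|X+g(X)-\theta|^2-|X-\theta|^2\big)=E\big(|g(X)|^2+2\,{\rm div}\,g(X)\big)
\end{equation}
(see \cite{S81}), and this quantity can be made negative for every $\theta$ if and only if $d\ge3$ (see \cite{S56}). Under moment conditions, the same dimension is critical for other noise laws (\cite{S59}, \cite{JS}, \cite{B66}).

Averkamp and Houdr\'e \cite{AH} extended (\ref{stein}) to infinitely divisible noise, with a nonlocal operator $K$ in place of the derivative. They noted that $K$ needs only a first moment, but set this case aside since their concern was the mean square error. However, the {\it difference} of squared errors in (\ref{stein}) also needs only a first moment, and one can ask when its mean can be made negative. We show that the answer is then no longer ``$d\ge 3$''. For $\alpha$-stable noise it is $d>2(\alpha-1)$. Thus the paradox occurs in the plane for every $\alpha\in(1,2)$, and it occurs for a single real observation exactly when $\alpha<3/2$. This follows from a sufficient condition (Theorem \ref{suff}) and a necessary one (Theorem \ref{nec}), both valid for every law with a mean. They coincide on stable domains of attraction (Theorem \ref{doa}). For infinitely divisible laws with one-sided jumps, the operator $K$ gives an exact criterion with no regularity assumption (Theorem \ref{oneside}).

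Throughout, $Z$ has law $\mu$ on $\IR^d$, with $0<E|Z|<\infty$ and $EZ=0$, and $\hat\mu(t)=Ee^{it\cdot Z}$. Neither a density nor symmetry is assumed. The letters $c,C$ denote positive constants which may change from line to line. Put
\[
Qh(\theta)=Eh(\theta+Z),\qquad Tg(\theta)=E\,Z\cdot g(\theta+Z).
\]
For a bounded Borel function $g:\IR^d\to\IR^d$, the excess risk of $X+g(X)$ is
\[
\Delta_g(\theta):=E\big(|X+g(X)-\theta|^2-|X-\theta|^2\big)=Q|g|^2(\theta)+2Tg(\theta).
\]
If $g$ is constant then $\Delta_g=|g|^2$, so $X$ is still the best equivariant estimator. We say that {\it the Stein effect holds} for $\mu$ if some bounded $g$ has $\Delta_g(\theta)<0$ for all $\theta$.

Since $Q$ and $T$ commute with translations, Jensen's inequality gives
\begin{equation}\label{jensen}
\Delta_{\phi*g}\le\phi*\Delta_g
\end{equation}
for every probability density $\phi$. Moreover, $\Delta_{ag}=a\Delta_g-a(1-a)Q|g|^2$. Take $\phi$ normal and $0<a<1$. We see that when the effect holds, $g$ can be chosen smooth, with bounded derivatives, and as small as we wish. When it fails, $\Delta_g\le0$ forces $g=0$ almost everywhere.

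Some restriction on $g$ is needed, since any constant estimator beats an estimator of infinite risk. Our first result shows that boundedness is the right one. The Stein effect is equivalent to a statement about ordinary, finite risks and completely arbitrary estimators.

\begin{theorem}\label{finite}
Let $Z_n$ be centered random vectors with $\sigma_n^2=E|Z_n|^2<\infty$ and $E|Z_n-Z|\to0$. The Stein effect holds for $\mu$ if and only if there are Borel estimators $\delta_n:\IR^d\to\IR^d$ and a ball $B$ such that the functions
$e_n(\theta)=E|\delta_n(\theta+Z_n)-\theta|^2-\sigma_n^2$ satisfy
\begin{equation}\label{asym}
\limsup_{n\to\infty}\ \sup_\theta e_n(\theta)\le0,\qquad \liminf_{n\to\infty}\int_Be_n(\theta)d\theta<0.
\end{equation}
\end{theorem}

\begin{proof}
Let $Q_n,T_n,\Delta^n$ correspond to $Z_n$. If $g$ is bounded by $L$ and $L$-Lipschitz, then
\begin{equation}\label{cont}
\|\Delta^n_g-\Delta_g\|_\infty\le C_L\,E\big(|Z_n-Z|+|Z|\min(1,|Z_n-Z|)\big)\longrightarrow0.
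\end{equation}
So if the effect holds, $\delta_n(x)=x+g(x)$ with a smooth $g$ satisfies (\ref{asym}).

Conversely, let $g_n(x)=\delta_n(x)-x$. Along a subsequence, $\int_Be_n\le-c$ and $e_n\le\eta_n$, where $0\le\eta_n\le1$ and $\eta_n\to0$. Then $Q_n|g_n|^2\le(2\sigma_n+1)^2$ and $e_n=Q_n|g_n|^2+2T_ng_n$. Choose $r>0$ with $P(|Z_n|\le r)\ge1/2$ for all $n$, and let $A_n=\sup_y\int_{B(y,r)}|g_n|^2$. Since
\[
\frac12\int_{B(y,r)}|g_n|^2\le\int_{B(y,2r)}Q_n|g_n|^2,
\]
$A_n$ is finite. Using $Q_n|g_n|^2\le1-2T_ng_n$ on the right-hand side, we get $A_n\le C+CE|Z_n|\sqrt{A_n}$. Hence $A_n$ is bounded.

Let $\phi$ be the standard normal density. The functions $h_n=\phi*g_n$ are uniformly bounded and uniformly Lipschitz, so a subsequence converges pointwise to a bounded function $h$. As in (\ref{jensen}),
\[
\Delta^n_{h_n}(\theta)\le\eta_n-\phi*(\eta_n-e_n)(\theta)\le\eta_n-c\inf_{y\in B}\phi(\theta-y).
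\]
By (\ref{cont}) and dominated convergence, $\Delta_h(\theta)<0$ for all $\theta$.
\end{proof}

If the variance is finite we may take $Z_n=Z$, and the Stein effect is then the usual inadmissibility of $X$, up to null sets of $\theta$. In general we may take for $Z_n$ a centered truncation of $Z$. The effect then means that a fixed gain can be had at a cost in maximal risk which vanishes as the truncation is removed.

The inequality $\Delta_g<0$ is nonlinear and nonlocal. The next theorem solves it from a square integrable solution of a linear equation.

\begin{theorem}\label{suff}
The Stein effect holds for $\mu$ if, for some $\epsilon>0$,
\begin{equation}\label{F}
\int_{|t|<\epsilon}\frac{dt}{|\nabla\hat\mu(t)|^2}<\infty.
\end{equation}
\end{theorem}

\begin{proof}
Take a probability density whose Fourier transform vanishes outside $\{|t|<\epsilon\}$, for instance a product of Fej\'er kernels. Let $p$ be its convolution with the density proportional to $(1+|x|)^{-d-1}$. Then $p>0$, and $p(x-y)\ge2^{-d-1}p(x)$ for $|y|\le1$. Hence $p*p\ge c_0p$ for some $c_0>0$. Also $p(x)=\int e^{it\cdot x}\beta(t)dt$, where $\beta$ is bounded and vanishes outside $\{|t|<\epsilon\}$. Define
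\[
G(x)=\int e^{it\cdot x}\beta(t)\,\frac{i\,\overline{\nabla\hat\mu(t)}}{|\nabla\hat\mu(t)|^2}\,dt.
\]
By (\ref{F}), the integrand is in $L^2$, and so in $L^1$. Thus $G$ is bounded and $N:=\int|G|^2$ is finite. Since $\nabla\hat\mu(-t)=-\overline{\nabla\hat\mu(t)}$, the function $G$ takes values in $\IR^d$. Since $EZe^{it\cdot Z}=-i\nabla\hat\mu(t)$, Fubini's theorem gives $TG=p$. Therefore, for $a>0$,
\[
\Delta_{-aG}=a^2Nq-2ap,
\]
where $q=Q|G|^2/N$ is a probability density.

We have no pointwise control of $q$ by $p$, but we can average over translations. Let
\[
\phi=p*\sum_{k\ge0}2^{-k-1}q^{*k},
\]
where $q^{*0}$ is the unit mass at $0$. This is a positive probability density with $q*\phi\le2\phi$ and $p*\phi\ge c_0\phi$. By (\ref{jensen}), $g=-a\,\phi*G$ satisfies
\[
\Delta_g\le2a(aN-c_0)\phi,
\]
which is negative everywhere for $0<a<c_0/N$.
\end{proof}

In the other direction, only the size of the tails will be used. Let
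\[
V(r)=E\big(|Z|\min(|Z|,r)\big),\qquad D(r)=V(r)/r.
\]
The function $V$ increases to $E|Z|^2\le\infty$, while $D$ is nonincreasing.

\begin{theorem}\label{nec}
If the Stein effect holds for $\mu$, then
\begin{equation}\label{V}
\int_1^\infty\frac{dr}{r^{d-1}V(r)^2}<\infty.
\end{equation}
In particular, there is no Stein effect on the line when $E|Z|^{3/2}<\infty$.
\end{theorem}

\begin{proof}
Let $g$ be bounded, not almost everywhere zero, with $\Delta_g\le0$. Put
\[
A(r)=\sup_y\int_{B(y,r)}|g|^2.
\]
This function is positive, finite and nondecreasing, and $A(4r)\le CA(r)$ by covering. Let $D_j=D(2^j)$ and $w_j=2^{-jd}D_j^{-2}$. Since $D$ is nonincreasing, it suffices to show that $\sum_{j\ge0} w_j<\infty$. Fix $j_0\ge0$ with $P(|Z|\le2^{j_0})\ge1/2$. We claim that
\begin{equation}\label{block}
W:=\sum_{j=m}^nw_j\le\frac{C}{A(2^m)}\quad\mbox{whenever } j_0\le m\le n\mbox{ and }A(2^n)\le2A(2^m),
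\end{equation}
with $C$ independent of $m$ and $n$. Granting this, the indices $j\ge j_0$ with $2^l\le A(2^j)<2^{l+1}$ form an interval, possibly infinite, and contribute at most $C2^{-l}$ to the series. The values of $l$ which occur are bounded below, so the series converges.

To prove (\ref{block}), write $A=A(2^m)$, and translate $g$ so that $\int_{B(0,2^m)}|g|^2\ge A/2$. Let
\[
\chi_j(x)=\min\big(1,(3-2^{-j}|x|)_+\big),\qquad u=\sum_{j=m}^nw_j\chi_j.
\]
If $|x|\le2^m$ and $|Z|\le2^{j_0}$, then $u(x-Z)=W$. Hence
$\int u\,Q|g|^2=\int|g(x)|^2Eu(x-Z)dx\ge AW/4$. From $\int u\Delta_g\le0$ and $EZ=0$ we obtain
\begin{equation}\label{test}
\frac{AW}8\le-\int u\,Tg=-E\,Z\cdot\int\big(u(x-Z)-u(x)\big)g(x)dx.
\end{equation}

On every ball of radius $2^{n+2}$, the integral of $|g|^2$ is at most $CA$. When $|Z|\le2^n$, the last integrand in (\ref{test}) vanishes outside $B(0,2^{n+2})$. By the Cauchy--Schwarz inequality, this part of the expectation is at most
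\[
C\sqrt A\,\Big\|E\big(|Z|\,|u(\cdot-Z)-u|\big)\Big\|_2.
\]
When $|Z|>2^n$, we treat $u(x-Z)$ and $u(x)$ separately, each on its own ball. Since $E(|Z|;|Z|>2^n)\le D_n$, this part is at most $C\sqrt A\,D_n\|u\|_2$. As $D_n\le D_j$ for $j\le n$, it follows that
\begin{equation}\label{AW}
AW\le C\sqrt A\,\Big\|\sum_{j=m}^nw_jF_j\Big\|_2,\qquad F_j=D_j\chi_j+E\big(|Z|\,|\chi_j(\cdot-Z)-\chi_j|\big).
\end{equation}
Now $\chi_j(\cdot-z)-\chi_j$ has supremum norm at most $\min(1,2^{-j}|z|)$, and $L^1$ norm at most $C2^{jd}\min(1,2^{-j}|z|)$. Thus $\|F_j\|_\infty\le2D_j$ and $\|F_j\|_1\le C2^{jd}D_j$. For $i\le j$ this gives
\[
w_iw_j\int F_iF_j\le Cw_iw_j2^{id}D_iD_j=C2^{-(j-i)d/2}\sqrt{w_iw_j}.
\]
Summing over $i$ and $j$, the squared norm in (\ref{AW}) is at most $CW$. Hence $AW\le C\sqrt{AW}$, which is (\ref{block}).

The last assertion follows from $V(r)\le\sqrt r\,E|Z|^{3/2}$.
\end{proof}

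The two conditions meet as soon as the noise obeys a central limit theorem with a stable limit of index greater than one.

\begin{theorem}\label{doa}
Let $Z_1,Z_2,\ldots$ be independent copies of $Z$. Assume that, for some $a_n>0$, the vectors $Y_n=(Z_1+\cdots+Z_n)/a_n$ converge in law to an $\alpha$-stable vector $Y$, $1<\alpha\le2$, which is not concentrated on a hyperplane. Then the Stein effect, condition (\ref{F}) and condition (\ref{V}) are equivalent.

In particular, the effect holds if $d>2(\alpha-1)$ and fails if $d<2(\alpha-1)$. If $\mu$ is itself stable, the effect holds if and only if $d>2(\alpha-1)$.
\end{theorem}

\begin{proof}
We show that
\begin{equation}\label{lower}
|\nabla\hat\mu(t)|\ge cD(1/|t|)\quad\mbox{for small }t\ne0.
\end{equation}
In polar coordinates, (\ref{V}) then implies (\ref{F}), and Theorems \ref{suff} and \ref{nec} give the equivalence.

Let $\xi$ be a coordinate of $Z$, and let $m(r)=E(\xi^2;|\xi|\le r)$. By the classical description of domains of attraction \cite[XVII.5]{Fe}, $m$ is regularly varying with index $2-\alpha$, the sequence $nm(a_n)/a_n^2$ has a finite positive limit, $a_n\to\infty$ and $a_{n+1}/a_n\to1$. Since $2-\alpha<1$, for large $r$,
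\begin{equation}\label{tail}
E(|\xi|;|\xi|>r)\le\sum_{k\ge0}\frac{m(2^{k+1}r)}{2^kr}\le C\frac{m(r)}r.
\end{equation}
So, for large $r$, $V(r)$ is comparable to the sum of $m(r)$ over the coordinates. In particular, $D(a_n)\le Ca_n/n$.

Split each summand of a coordinate of $Y_n$ at the level $La_n$, $L\ge1$, and center the two parts. For fixed $L$, the normalized sum of the small parts has bounded variance. By (\ref{tail}), the normalized sum of the large parts has first absolute moment at most $CL^{1-\alpha}+o(1)$. Hence the $Y_n$ are uniformly integrable. It follows that $EY=0$, and that the gradients of the characteristic functions converge. Writing $Ee^{it\cdot Y}=e^{\psi(t)}$, we have
\[
\frac n{a_n}\,\hat\mu(t/a_n)^{n-1}\,\nabla\hat\mu(t/a_n)\longrightarrow e^{\psi(t)}\nabla\psi(t)
\]
uniformly on compact sets.

A centered stable law of index $\alpha>1$ satisfies $\psi(st)=s^\alpha\psi(t)$ for $s>0$. Thus $t\cdot\nabla\psi(t)=\alpha\psi(t)$, and this is not zero for $t\ne0$ because $t\cdot Y$ is nondegenerate. Therefore, for large $n$ and $1/2\le|t|\le1$,
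\[
|\nabla\hat\mu(t/a_n)|\ge c\,a_n/n\ge cD(a_n)\ge cD(a_n/|t|).
\]
The points $t/a_n$ cover a punctured neighborhood of the origin, which proves (\ref{lower}).

Finally, $V(r)=r^{2-\alpha+o(1)}$, and $V(r)\asymp r^{2-\alpha}$ if $\mu$ is stable. Inserting this in (\ref{V}) gives the remaining assertions.
\end{proof}

For a finite nonsingular covariance, $V$ is bounded and the test gives back Stein's $d\ge3$. The new behavior comes from unbounded $V$.

We now turn to infinitely divisible laws on the line. In the centered case, $\hat\mu=e^\psi$, where
\[
\psi(t)=\int_\IR\frac{e^{ity}-1-ity}{y^2}M(dy),\qquad\int_\IR\frac{M(dy)}{1+|y|}<\infty,
\]
and the operator of \cite{AH} is
\[
Kg(x)=\int_\IR\frac{g(x+y)-g(x)}{y}M(dy).
\]
Both integrands are extended to $y=0$ by continuity. For bounded $g$ with a bounded continuous derivative,
\begin{equation}\label{AH}
Tg=QKg=KQg
\end{equation}
(see \cite{AH}, \cite{ArH}). Indeed, $K$ multiplies $e^{itx}$ by $-i\psi'(t)$, so (\ref{AH}) holds for exponentials. It extends to smooth compactly supported functions by Fourier inversion, and then to $g$ by dominated convergence. Thus $g^2+2Kg$ is an unbiased estimate of $\Delta_g$.

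If $M$ is carried by $[0,\infty)$, then $K$ is the generator of a subordinator $(S_s)_{s\ge0}$, with drift $M(\{0\})$ and L\'evy measure $M(dy)/y$ on $(0,\infty)$. This leads to a complete answer for such laws, and by reflection for those with only negative jumps.

\begin{theorem}\label{oneside}
Let $\mu$ be infinitely divisible on $\IR$, with $M$ carried by $[0,\infty)$, and let $S'$ be an independent copy of $S$. Then the Stein effect, condition (\ref{F}) and the condition
\begin{equation}\label{I}
E\int_0^\infty\!\!\int_0^\infty\Il_{\{|S_s-S'_{s'}|\le1\}}\,ds\,ds'<\infty
\end{equation}
are equivalent.
\end{theorem}

\begin{proof}
Let $U(dy)=\int_0^\infty P(S_s\in dy)ds$ and $U_n=U([n,n+1))$. The expectation in (\ref{I}) lies between $\sum U_n^2$ and $3\sum U_n^2$. Let $b\ge0$ be smooth, compactly supported and positive on $[-1,1]$. For $\lambda\ge0$, put
\[
G_\lambda(x)=\int_0^\infty e^{-\lambda s}Eb(x+S_s)ds.
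\]
Then $G_0(x)=\int b(x+y)U(dy)$. So, for any such $b$, (\ref{I}) is equivalent to $G_0\in L^2$.

Assume (\ref{I}), and write $b(x)=\int e^{itx}\beta(t)dt$. Since $Ee^{itS_s}=e^{-is\psi'(t)}$, Plancherel's theorem gives, for $\lambda>0$,
\[
2\pi\int\frac{|\beta(t)|^2}{|\lambda+i\psi'(t)|^2}dt=\int G_\lambda^2\le\int G_0^2.
\]
Let $\lambda\to0$. As $\beta(0)>0$ and $\hat\mu'=\hat\mu\psi'$, Fatou's lemma gives (\ref{F}). In turn, (\ref{F}) implies the Stein effect by Theorem \ref{suff}.

Assume now that $\Delta_g<0$, where $g$ is smooth and bounded together with its derivatives. Let $u=Qg/2$ and $f=-Ku$. The function $f$ is continuous and, by (\ref{AH}),
\[
f=-Tg/2>Q(g^2)/4\ge u^2.
\]
By Dynkin's formula,
\[
Eu(x+S_s)=u(x)-\int_0^sEf(x+S_r)dr.
\]
The left-hand side is bounded and decreasing in $s$. Its square is at most $Ef(x+S_s)$, which is integrable in $s$, so its limit is zero. Hence $u(x)=\int f(x+y)U(dy)>0$.

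Choose $b$ as above with $b\le f$, so that $0\le G_\lambda\le u$. For $\lambda,\eta>0$, put
\[
w=\frac{G_\lambda}{u+\eta}\in[0,1],\qquad H=\frac{G_\lambda^2}{u+\eta}.
\]
Then $H'=2wG_\lambda'-w^2u'$. Since $(a,v)\mapsto a^2/v$ is convex for $v>0$, we also have
\[
H(x+y)-H(x)\ge2w(x)\big(G_\lambda(x+y)-G_\lambda(x)\big)-w(x)^2\big(u(x+y)-u(x)\big).
\]
We divide by $y>0$ and integrate against $M$. As $KG_\lambda=\lambda G_\lambda-b\ge-b$, this gives
\[
KH\ge2wKG_\lambda+w^2f\ge-2b+w^2u^2.
\]
The functions $G_\lambda$ and $G_\lambda'$ are bounded and integrable, and so are $H$ and $H'$. Hence $\int KH=0$ by Fubini's theorem, and $\int w^2u^2\le2\int b$. Letting $\eta\to0$ and then $\lambda\to0$, we get $\int G_0^2\le2\int b$. This proves (\ref{I}).
\end{proof}

\begin{remark}
For normal noise, Brown \cite{B71} linked admissibility to the recurrence of one diffusion. In Theorem \ref{oneside} it is linked to the meetings of two independent processes, and this explains the number $3/2$. If $\mu$ is $\alpha$-stable with positive jumps, then $S$ is an $(\alpha-1)$-stable subordinator and $U_n\asymp n^{\alpha-2}$. This sequence is square summable exactly when $\alpha<3/2$. For normal $\mu$, the process $S$ is a drift, and the two copies have the same range.
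\end{remark}

\noindent{\it Examples.}
1. Let $d=1$ and $\hat\mu(t)=e^{-|t|^\alpha}$, with $1<\alpha<3/2$. Here the improvement can be written down. Let
\[
h(x)=\frac{\sin(\frac12\arctan x)}{(1+x^2)^{1/4}}={\rm Im}\,(1-ix)^{-1/2}=\frac1{\sqrt\pi}\int_0^\infty t^{-1/2}e^{-t}\sin(tx)dt.
\]
For $t>0$, the operator $K$ sends $\sin(tx)$ to $\alpha t^{\alpha-1}\cos(tx)$. Thus
\[
Kh(x)=\frac{\alpha\Gamma(\alpha-\frac12)}{\sqrt\pi}\,{\rm Re}\,(1-ix)^{\frac12-\alpha}\ge\frac{c_\alpha}{\sqrt{1+x^2}},\qquad
c_\alpha=\frac{\alpha\Gamma(\alpha-\frac12)}{\sqrt\pi}\cos\frac{(2\alpha-1)\pi}4>0.
\]
On the other hand, $h(x)^2<1/(2\sqrt{1+x^2})$. So for $g=-ah$, with $0<a\le4c_\alpha$, the unbiased estimate $g^2+2Kg$ is negative at every point, and $X-ah(X)$ improves on $X$ for all $\theta$. By Theorem \ref{doa}, no bounded correction does so when $\alpha\ge3/2$.

More generally, let $Z$ have independent, centered, nondegenerate stable coordinates, of indices $\alpha_i\in(1,2]$. Then $|\nabla\hat\mu(t)|^2\asymp\sum|t_i|^{2(\alpha_i-1)}$ near the origin, so (\ref{F}) holds when
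\[
\sum_{i=1}^d\frac1{\alpha_i-1}>2.
\]
Otherwise, either $d=1$ and $\alpha_1\ge3/2$, or $d=2$ and $Z$ is normal, and there is no effect. Each coordinate therefore counts as $1/(\alpha_i-1)$ normal ones.

\medskip\noindent
2. Let $\mu$ be the Student law, with density proportional to $(1+|z|^2)^{-(d+\nu)/2}$, $\nu>1$. Theorem \ref{doa} applies with $\alpha=\min(\nu,2)$, and $V(r)$ is of order $r^{2-\nu}$, $\log r$ or $1$ according as $\nu<2$, $\nu=2$ or $\nu>2$. So the Stein effect holds on the line exactly when $\nu<3/2$, and in the plane exactly when $\nu\le2$.

The test also sees logarithms at the critical index on the line. If $Z$ is symmetric and $P(|Z|>r)\sim r^{-3/2}(\log r)^\kappa$, the effect holds exactly when $\kappa>1/2$.

\medskip\noindent
3. The standard Cauchy law on $\IR$ has no mean, but $\Delta_g$ is still an absolutely convergent integral for $g(x)=-x/(1+x^2)=-{\rm Re}\,(x+i)^{-1}$. By the Poisson formula,
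\[
E\frac1{\theta+Z+i}=\frac1{\theta+2i},\qquad E\frac Z{\theta+Z+i}=\frac i{\theta+2i}.
\]
Hence $Q(g^2)\le E(1+X^2)^{-1}=2/(\theta^2+4)$ and $Tg=-2/(\theta^2+4)$. The estimator $(1-(1+X^2)^{-1})X$, which has the form first used by Stein in \cite{S56}, thus has $\Delta_g(\theta)\le-2/(\theta^2+4)$.

\medskip\noindent
4. Without regularity, heavy tails do not suffice, and (\ref{V}) cannot be added to the list in Theorem \ref{oneside}. Let $M=\sum_jq_jz_j\delta_{z_j}$, so that $S_s=\sum_jz_jN^j_s$, where the $N^j$ are independent Poisson processes with rates $q_j$. Start with $z_1=q_1=1$ and $q_2=1/2$.

Suppose that the integers $z_1,\ldots,z_{j-1}$ and the rates $q_1,\ldots,q_j$ are chosen, and consider the process $(\sum_{i<j}z_iN^i_s,\,N^j_s)$ in $\mathbb Z^2$. By Chebyshev's inequality, before a large time $\tau$ it spends an expected time at least $\tau/2$ in a fixed set of $O(\tau^{3/2})$ points. By the Cauchy--Schwarz inequality, two independent copies of it therefore agree on a subset of $[0,\tau]^2$ of expected area at least $c_j\sqrt\tau$. Choose $\tau_j$ so that this area is at least $j$. Then take $q_{j+1}=\min(q_j/2,1/\tau_j)$, and an integer $z_j>\max(z_{j-1},e^{1/q_{j+1}})$.

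Independently of these planar processes, with probability at least $e^{-4}$, neither $S$ nor $S'$ has a jump larger than $z_j$ before time $\tau_j$. So the expectation in (\ref{I}) is at least $je^{-4}$ for every $j\ge2$, and there is no Stein effect. On the other hand, $Z=J-EJ$, where $J\ge0$ is compound Poisson, and for $z_j\le r\le z_{j+1}$, $j\ge2$, we have $E(J;J\ge r)\ge q_{j+1}\ge1/\log r$. Thus $V(r)\ge r/(4\log r)$ for large $r$, and (\ref{V}) holds.

\begin{remark}
The same proofs apply to other losses. Let $\ell(z)=(1+|z|^2)^{\gamma/2}$, $1\le\gamma\le2$, and assume that $\nabla\ell(Z)$, rather than $Z$, is integrable and centered. For fixed $r$, and $v$ in a bounded set,
\[
c|v|^2\Il_{\{|z|\le r\}}\le\ell(z+v)-\ell(z)-v\cdot\nabla\ell(z)\le C|v|^2.
\]
Redefine $Tg(\theta)=E\,\nabla\ell(Z)\cdot g(\theta+Z)$. The proof of Theorem \ref{suff}, applied to the upper bound $CQ|g|^2+Tg$ for the excess risk, works with $iE\,\nabla\ell(Z)e^{it\cdot Z}$ in place of $\nabla\hat\mu(t)$. The proof of Theorem \ref{nec} uses the quadratic term only on $\{|Z|\le2^{j_0}\}$, so it works with $V(r)=E(|\nabla\ell(Z)|\min(|Z|,r))$.

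For the Student law with $\nu>\gamma-1$, these two quantities are, up to constant factors, those of Example 2 with $\nu+2-\gamma$ degrees of freedom. For instance, with Cauchy noise and the loss $\sqrt{1+|z|^2}$, the Stein effect holds exactly when $d\ge2$.
\end{remark}

\begin{remark}
We close with a comparison to earlier work. The results on quadratic loss in \cite{S59}, \cite{JS} and \cite{B66}, and the more recent bounds for non-normal shrinkage in \cite{FGRS}, concern finite risks. Perng \cite{P} showed that moment conditions cannot simply be dropped from the one-dimensional admissibility theorems, by examples in which an ancillary statistic is also observed. Here only $X$ is observed.

Brown's link with recurrence was extended by Eaton \cite{E}. Takanashi and McAlinn (\cite{TM1}, \cite{TM2}) studied it without moment assumptions, for predictive densities under Kullback--Leibler loss, where the relevant process is the L\'evy process of the symmetrized noise. That process does not decide the present question. For $1<\alpha<3/2$ the symmetric stable process on the line is recurrent, and yet the Stein effect holds. Condition (\ref{F}) has the form of the Chung--Fuchs test \cite{CF}, but with $|\nabla\hat\mu|^2$ in place of $1-\hat\mu$.

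As for the methods, the geometric series in Theorem \ref{suff} is the device of Rubio de Francia \cite{R}, and integrating the excess risk against a spread out prior, as in Theorem \ref{nec}, goes back to Blyth \cite{Bl}. The inequality $-Ku\ge u^2$ in Theorem \ref{oneside} is of Lane--Emden type. Testing it with the quotient of a Green function and the solution is a Picone-type argument, used for symmetric operators on graphs in \cite{GHHS}.

We do not have an exact test for an arbitrary law with a finite mean. In particular, we do not know whether every such law in dimension $d\ge3$, not concentrated on a hyperplane, has the Stein effect.
\end{remark}

\end{document}
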